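\documentclass{ifacconf}

\usepackage[english]{babel}
\usepackage{natbib}
\usepackage{amssymb,amsmath}

\newcommand{\E}{\mathsf E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Sharp inequalities between the minimax risks for a density and for its derivative on the positive semi-axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take any class of densities on $[0,\infty)$ that vanish at zero and have a square integrable derivative. Let $R_0(n)$ and $R_1(n)$ be the minimax mean integrated squared errors (MISE) for the density and for its derivative, given $n$ independent observations. We prove that $R_1(n)\ge(\pi^2/3)n^2R_0(n)^3$ for all $n$, and that no larger constant is possible. For $0<\gamma<1$ we also find, as the value of a convex variational problem, the smallest $A$ such that $R_1(n)\le(B+o(1))n^{-\gamma}$ always implies $R_0(n)\le(A+o(1))n^{-(2+\gamma)/3}$. We construct one fixed class on which both relations are asymptotic equalities. In particular, the rates $n^{-4/5}$ and $n^{-4/7}$ reported for gamma kernel estimates of a density and of its derivative are never both minimax on the same class. Without the condition at zero the first inequality survives, but only with a strictly smaller constant.
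\end{abstract}
\end{frontmatter}

\section{Introduction}
The derivative of the density of a positive variable is needed, for example, to filter signals in multiplicative noise. \cite{DM} estimate it by differentiating the gamma kernel estimate of \cite{Chen}; see \cite{FH} for later work. They report a MISE of order $n^{-4/7}$, compare it with the order $n^{-4/5}$ for the density, and attribute the gap to the greater difficulty of estimating a derivative. They also point out that an estimate suits only a particular class of densities. This raises the question of how far the gap can be narrowed when both the estimate and the class may be chosen freely.

For prescribed smoothness classes the two risks are well understood. Their orders go back to \cite{BH}. Exact constants on Sobolev balls come from the method of \cite{Pinsker}; see \cite{EP} and \cite{Dal} for densities and \cite{Ef98} for derivatives. \cite{Ouimet} studies minimaxity of the gamma kernel density estimate on H\"older classes, and \cite{DSH} prove bias--variance bounds for all estimates on given smoothness classes. We know of no earlier sharp comparison of the two minimax risks that holds for an arbitrary class. The purpose of this paper is to prove such a comparison and to construct the extremal classes.

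Several ideas are borrowed. The constant $\pi^2/3$ arises from the same count of frequencies as in the eigenvalue bounds of \cite{Ber} and \cite{LY}. Information on a derivative is used to improve a regression estimate by \cite{HY}. The comparison of different sample sizes was suggested by the single-crossing property of \cite{Guo}. The extremal class is modelled on the maxisets of \cite{KP}. Its analysis uses block shrinkage \citep{Ef85}, linear aggregation \citep{RT} and the van Trees method \citep{GL}.

\section{Main results}
Let $X_1,\dots,X_n$ be independent with density $f$, and let $\|\cdot\|$ be the norm of $L^2(0,\infty)$. Denote by $\cP$ the set of locally absolutely continuous densities on $[0,\infty)$ with $\|f'\|<\infty$. Such densities are bounded and tend to zero at infinity. Put
\[
\cP_0=\{f\in\cP: f(0)=0\}.
\]
The assumption $\int x^{-3/2}f(x)dx<\infty$ of \cite{DM} forces $f(0)=0$. For a nonempty class $\cF\subset\cP$ and $r=0,1$ define
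\[
R_r(n)=R_r(n,\cF)=\inf_{\hat g}\sup_{f\in\cF}\E\|\hat g-f^{(r)}\|^2,
\]
where $\hat g$ runs over all estimates with values in $L^2(0,\infty)$.

We first turn arbitrary derivative estimates into a density estimate. Fix weights $\lambda_1,\dots,\lambda_n\ge0$ with sum $\Lambda>0$, and put
\begin{gather*}
p_m(z)=z+(1-z)\frac mn,\qquad Q(z)=\sum_{m=1}^n\frac{\lambda_m}{p_m(z)^2},\\
I=\int_0^1Q(z)^{-1/2}dz .
\end{gather*}

{\bf Lemma 1.} (transfer) {\it Let $\hat g_m$ be any estimates based on $X_1,\dots,X_m$, given for those $m$ with $\lambda_m>0$. There is an explicit estimate $\hat f$ such that for every $f\in\cP_0$
\begin{equation}\label{transfer}
\E\|\hat f-f\|^2\le\frac{2I}{3\pi n}+\sum_m\lambda_m\E\|\hat g_m-f'\|^2 .
\end{equation}
A second estimate satisfies \eqref{transfer} for every $f\in\cP$ after
\begin{equation}\label{extra}
\min\Big\{\frac{2I}{3\pi n},\ \frac{\|f\|}{n\Lambda^{1/4}}\Big\}
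\end{equation}
is added to the right side.}

All proofs are given in the Appendix. When the derivative risk decreases as $m^{-\gamma}$, $0<\gamma<1$, the choice of weights leads to the following convex problem. For a probability measure $\mu$ on $(0,1]$ let
\begin{gather*}
q_u(z)=\frac{u^\gamma}{(u+(1-u)z)^2},\qquad Q_\mu=\int q_u\,\mu(du),\\
I(\mu)=\int_0^1Q_\mu(z)^{-1/2}dz,
\end{gather*}
and define
\begin{equation}\label{C}
S=\inf_\mu I(\mu),\qquad C(\gamma)=S^{-2}.
\end{equation}
An atom of $\mu$ at $u$ corresponds to a derivative estimate computed from the fraction $u$ of the sample.

{\bf Lemma 2.} (optimal weights) {\it Let $0<\gamma<1$. The infimum in \eqref{C} is attained. Every minimizer $\mu$ consists of infinitely many atoms, which accumulate only at zero. The function $w=Q_\mu^{-1/2}$ is bounded and nondecreasing, and
\begin{equation}\label{Psi}
\Psi(u):=\int_0^1w^3q_u\,dz\le S\qquad\text{for all }u>0,
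\end{equation}
with equality at the atoms. Moreover,}
\begin{equation}\label{bounds}
\gamma^\gamma(2-\gamma)^{2-\gamma}<C(\gamma)<
\Big(\frac{\gamma}{2-\gamma}\Big)^{\gamma}\Big(\frac{4-\gamma}{2+\gamma}\Big)^{2+\gamma}.
\end{equation}

For $u\le1$, inequality \eqref{Psi} is the first order condition for a minimum. Its validity for $u>1$ is the delicate part. It ensures that the densities which are hardest to estimate from $n$ observations do not spoil the derivative risk at larger sample sizes.

{\bf Theorem 1} (finite samples). {\it

(a) For every $\cF\subset\cP_0$ and all $1\le m\le n$,
\begin{equation}\label{main}
R_1(m)\ge\frac{4\pi^2}{3}\,\frac{n^4}{(n+m)^2}\,R_0(n)^3 .
\end{equation}
In particular, $R_1(n)\ge(\pi^2/3)n^2R_0(n)^3$.

(b) Let $\eps>0$, $m\le n$ and $m/n\to t\in(0,1]$ as $n\to\infty$. For all large $n$ there is a class $\cF_n\subset\cP_0$ for which both sides of \eqref{main} are positive and finite, and their ratio is at most $1+\eps$.

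(c) For every $\cF\subset\cP$, inequality \eqref{main} holds with its right side multiplied by $1/4$. This factor cannot be replaced by any number greater than $(24/25)^2$.}

The classes in (b) depend on $n$. For a fixed class with power rates the best constant is larger, since the left side of \eqref{bounds} exceeds one.

{\bf Theorem 2} (power rates). {\it Let $0<\gamma<1$ and $\alpha=(2+\gamma)/3$.

(a) If $\cF\subset\cP_0$, or if $\cF\subset\cP$ is bounded in $L^2$, then
\begin{equation}\label{power}
\limsup_{n\to\infty}n^\gamma R_1(n)\ge\frac{\pi^2}{3}C(\gamma)\Big(\limsup_{n\to\infty}n^{\alpha}R_0(n)\Big)^3 .
\end{equation}

(b) For every $B>0$ there is a class $\cF^*\subset\cP_0$, not depending on $n$, of densities supported in $[0,1]$ and bounded by $3$, such that}
\begin{gather*}
R_1(n,\cF^*)\sim Bn^{-\gamma},\qquad R_0(n,\cF^*)\sim An^{-\alpha},\\
A=\Big(\frac{3B}{\pi^2C(\gamma)}\Big)^{1/3}.
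\end{gather*}

Each density in $\cF^*$ is $O(x^2)$ at zero and has a Lipschitz derivative. So the two integrals that \cite{DM} require to be finite are finite for it.

The right side of \eqref{bounds} is the value of $3B/(\pi^2A^3)$ given by Pinsker's constants for a function and its derivative on a Sobolev ball of order $(2+\gamma)/(2-2\gamma)$. Thus Pinsker's constants never give equality in \eqref{power}.

{\bf Corollary} (possible rates). {\it Let $\alpha,\gamma\in(0,1)$. A class $\cF\subset\cP$ with $R_0(n)\asymp n^{-\alpha}$ and $R_1(n)\asymp n^{-\gamma}$ as $n\to\infty$ exists if and only if $\gamma\le3\alpha-2$.}

If $n^{-4/5}$ is the minimax rate for the density on a class in $\cP$, then no derivative estimate has maximal risk $o(n^{-2/5})$ there. The derivative rate $n^{-4/7}$ requires $R_0(n)=O(n^{-6/7})$, and it can be improved only on classes with $R_0(n)=o(n^{-6/7})$. None of these statements relies on bias or variance expansions for gamma kernels.

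\section{Numerical results}
Table~\ref{tab} evaluates the bounds \eqref{bounds}, rounded outwards. The lower bound corresponds to a single derivative estimate that uses the fraction $t=\gamma/(2-\gamma)$ of the sample.

\begin{table}[htbp]
\begin{center}
\caption{Bounds for the sharp constant}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
$\gamma$ & $\alpha$ & $t$ & $C(\gamma)$\\ \hline
$2/5$ & $4/5$ & $1/4$ & $(1.470,\ 1.520)$\\ \hline
$4/7$ & $6/7$ & $2/5$ & $(1.208,\ 1.242)$\\ \hline
$2/3$ & $8/9$ & $1/2$ & $(1.119,\ 1.143)$\\ \hline
\end{tabular}
\end{center}
\end{table}

The two bounds differ by less than $4\%$ for every $\gamma$. Indeed, the logarithm of their ratio is
\[
g(\gamma)=(2+\gamma)\ln\frac{4-\gamma}{2+\gamma}-2\ln(2-\gamma).
\]
The sign of $g''$ is that of $\gamma^3-24\gamma^2+72\gamma-40$. So $g$ is concave on an initial interval containing $2/5$ and convex on the rest of $[0,1]$. Since $g(2/5)<0.0332$, $-0.0113<g'(2/5)<0$ and $g(1)=0$, we get $g<0.038<\ln1.04$.

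Suppose that a derivative estimate, such as the gamma kernel one, has MISE at most $(B+o(1))n^{-4/7}$ on a class in $\cP_0$. Apply Lemma 1 with the single weight $\lambda_m=k^{-2}$, where
\[
m=\lceil2n/5\rceil,\qquad k=2.83\,B^{1/3}n^{1/7}.
\]
For large $n$ the resulting density estimate has MISE below $0.632\,B^{1/3}n^{-6/7}$. By Theorem 2(b), no procedure can guarantee $0.625\,B^{1/3}n^{-6/7}$ under the same assumption.

\section{Conclusions}
On every class in $\cP$ whose density rate is a power slower than $1/n$, the derivative rate is slower still. Its exponent falls short of one by at least three times as much. For densities vanishing at zero we have found the best universal constant for finite samples, and the best constant for each derivative rate $n^{-\gamma}$, $0<\gamma<1$. A nonzero value at the boundary lowers the finite sample constant. Its exact value in that case remains open; Theorem 1(c) gives two-sided bounds.

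\begin{thebibliography}{99}

\bibitem[{Berezin(1972)}]{Ber}
Berezin, F.A. (1972). Covariant and contravariant symbols of operators. \emph{Math. USSR Izv.}, 6.

\bibitem[{Bretagnolle and Huber(1979)}]{BH}
Bretagnolle, J. and Huber, C. (1979). Estimation des densit\'es: risque minimax. \emph{Z. Wahrsch. Verw. Gebiete}, 47.

\bibitem[{Carlen and Loss(1993)}]{CL}
Carlen, E.A. and Loss, M. (1993). Sharp constant in Nash's inequality. \emph{Int. Math. Res. Notices}.

\bibitem[{Chen(2000)}]{Chen}
Chen, S.X. (2000). Probability density function estimation using gamma kernels. \emph{Ann. Inst. Statist. Math.}, 52.

\bibitem[{Dalelane(2005)}]{Dal}
Dalelane, C. (2005). Exact minimax risk for density estimators in non-integer Sobolev classes. arXiv:math/0504383.

\bibitem[{Derumigny and Schmidt-Hieber(2020)}]{DSH}
Derumigny, A. and Schmidt-Hieber, J. (2020). On lower bounds for the bias-variance trade-off. arXiv:2006.00278.

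\bibitem[{Dobrovidov and Markovich(2014)}]{DM}
Dobrovidov, A.V. and Markovich, L.A. (2014). Nonparametric gamma kernel estimates of density derivatives on positive semi-axis. arXiv:1401.6783.

\bibitem[{Efroimovich(1985)}]{Ef85}
Efroimovich, S.Yu. (1985). Nonparametric estimation of a density of unknown smoothness. \emph{Theory Probab. Appl.}, 30.

\bibitem[{Efroimovich and Pinsker(1982)}]{EP}
Efroimovich, S.Yu. and Pinsker, M.S. (1982). Estimation of square-integrable probability density of a random variable. \emph{Probl. Inf. Transm.}, 18.

\bibitem[{Efromovich(1998)}]{Ef98}
Efromovich, S. (1998). Simultaneous sharp estimation of functions and their derivatives. \emph{Ann. Statist.}, 26.

\bibitem[{Funke and Hirukawa(2024)}]{FH}
Funke, B. and Hirukawa, M. (2024). Density derivative estimation using asymmetric kernels. \emph{J. Nonparametr. Stat.}, 36.

\bibitem[{Gill and Levit(1995)}]{GL}
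Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1.

\bibitem[{Guo et~al.(2011)}]{Guo}
Guo, D., Wu, Y., Shamai, S., and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory}, 57.

\bibitem[{Hall and Yatchew(2007)}]{HY}
Hall, P. and Yatchew, A. (2007). Nonparametric estimation when data on derivatives are available. \emph{Ann. Statist.}, 35.

\bibitem[{Kerkyacharian and Picard(2002)}]{KP}
Kerkyacharian, G. and Picard, D. (2002). Minimax or maxisets? \emph{Bernoulli}, 8.

\bibitem[{Li and Yau(1983)}]{LY}
Li, P. and Yau, S.-T. (1983). On the Schr\"odinger equation and the eigenvalue problem. \emph{Comm. Math. Phys.}, 88.

\bibitem[{Ouimet(2026)}]{Ouimet}
Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target. arXiv:2602.10103.

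\bibitem[{Pinsker(1980)}]{Pinsker}
Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 16.

\bibitem[{Rigollet and Tsybakov(2007)}]{RT}
Rigollet, P. and Tsybakov, A.B. (2007). Linear and convex aggregation of density estimators. \emph{Math. Methods Statist.}, 16.

\end{thebibliography}
\vspace{5mm}

Appendix: PROOFS.

{\bf Proof of Lemma 1.}

1) Let $f\in\cP_0$, and extend all functions by zero to the line. Put
\[
\varphi(\omega)=\E e^{i\omega X_1},\qquad T_m(\omega)=\frac i\omega\int e^{i\omega x}\hat g_m(x)dx,
\]
where the transform is taken in $L^2$. Since $f(0)=0$, the transform of $f'$ is $-i\omega\varphi$. Hence $\Delta_m(\omega)=\E|T_m-\varphi|^2$ satisfies
\begin{equation}\label{planch}
\frac1{2\pi}\int\omega^2\Delta_m(\omega)d\omega=\E\|\hat g_m-f'\|^2 .
\end{equation}
We may assume that these risks are finite. We shall construct $\hat\varphi$ with
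\begin{equation}\label{freq}
\E|\hat\varphi-\varphi|^2\le\omega^2\sum_m\lambda_m\Delta_m+\frac{\sigma^2(\omega)}{n}W(\omega),
\end{equation}
where $\sigma^2(\omega)\le1$ is the variance of $e^{i\omega X_1}$ and
\[
W(\omega)=\int_0^1(1-\omega^2Q(y))_+dy .
\]

If $\omega^2\Lambda>1$, take $\hat\varphi=\sum\lambda_mT_m/\Lambda$. Then \eqref{freq} follows by convexity.

Let $\omega^2\Lambda\le1$. The function $Q$ is continuous and nonincreasing, and $Q(1)=\Lambda$. Let $z$ be the smallest point of $[0,1]$ with $\omega^2Q(z)\le1$. Write $p_m=p_m(z)$ and put
\[
a_m=\omega^2\lambda_m/p_m^2\quad(m\ge1),\qquad a_0=1-\omega^2Q(z).
\]
These numbers are nonnegative with sum one, and $a_0>0$ only if $z=p_0=0$. With $T_0=0$ define
\[
\hat\varphi=\sum_{m=0}^na_m\Big[p_mT_m+\frac{1-z}{n}\sum_{j=m+1}^ne^{i\omega X_j}\Big].
\]
In each bracket the coefficients add up to one, and the two parts are independent. The bracket therefore has mean squared error
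\[
p_m^2\Delta_m+(1-z)(1-p_m)\sigma^2/n .
\]
Since $\int_z^1p_m(y)^{-2}dy=(1-z)/p_m$ for $m\ge1$, and $a_0p_0=0$,
\[
\sum_{m=0}^n a_m(1-z)(1-p_m)=\int_z^1(1-\omega^2Q(y))dy=W(\omega).
\]
Convexity again gives \eqref{freq}.

The coefficient of each $T_m$ is bounded and is $O(\omega^2)$ at zero, so $\hat\varphi\in L^2$. Let $\hat f$ be its inverse transform restricted to $[0,\infty)$. By Fubini's theorem, $\int_0^\infty W=2I/3$. Integrating \eqref{freq} and using \eqref{planch} proves \eqref{transfer}.

2) For $f\in\cP$ replace $e^{i\omega X_j}$ by $\cos\omega X_j$, and put
\[
\varphi=\E\cos\omega X_1,\qquad T_m=-\frac1\omega\int_0^\infty\hat g_m(x)\sin\omega x\,dx .
\]
The sine transform of $f'$ is $-\omega\varphi$, whatever the value $f(0)$. Inequality \eqref{freq} holds as before, now with $\sigma^2\le(1+\varphi(2\omega))/2$. The Plancherel measure is $(2/\pi)d\omega$ on $(0,\infty)$. We obtain \eqref{transfer} with the additional term
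\[
\frac1{\pi n}\int_0^\infty W(\omega)|\varphi(2\omega)|d\omega .
\]
As $|\varphi|\le1$, this is at most the first expression in \eqref{extra}. Also $W\le1$, and $W=0$ for $\omega>\Lambda^{-1/2}$. So the Cauchy--Schwarz inequality bounds it by the second. $\Box$

{\bf Proof of Lemma 2.}

1) \emph{Existence.} Put $q_0=0$. For $z>0$ the map $u\mapsto q_u(z)$ is continuous on $[0,1]$. By Fatou's lemma, $I$ is weakly lower semicontinuous on the probability measures on $[0,1]$. It therefore has a minimizer $\mu$, and $0<I(\mu)\le I(\delta_1)=1$. There is no atom at zero, since removing it and renormalizing would decrease $I$.

Let finitely supported probability measures $\mu_j$ on $(0,1]$ converge weakly to $\mu$. Since $q_1=1$, dominated convergence gives
\[
\lim_jI((1-\eps)\mu_j+\eps\delta_1)\le(1-\eps)^{-1/2}S .
\]
Thus $S$ is also the infimum over finitely supported measures.

On $(0,1]$ the function $Q_\mu$ is smooth, positive and nonincreasing. The Cauchy--Schwarz inequality gives $3(Q_\mu')^2\le2Q_\mu Q_\mu''$. Hence $w$ is bounded, nondecreasing and concave, and it extends continuously to $z=0$.

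For $0<u\le1$, minimality and homogeneity give
\[
I(\mu)-I(\mu+\eps\delta_u)\le\big(1-(1+\eps)^{-1/2}\big)S .
\]
Divide by $\eps$ and let $\eps\to0$. Fatou's lemma yields $\Psi(u)\le S$. Since $\int\Psi d\mu=\int w=S$, we have $\Psi=S$ on the support of $\mu$ in $(0,1]$. The function $\Psi$ is analytic on $(0,\infty)$, and $\Psi'=0$ at the points of the support in $(0,1)$.

2) \emph{An inequality for Gini coefficients.} Put
\[
G(h)=\int_0^1z(1-z)h'(z)dz\Big/\int_0^1h(z)dz .
\]
We claim that every continuous, nonnegative, nondecreasing and concave $h\not\equiv0$ satisfies
\begin{equation}\label{gini}
G(h^3)\le3G(h).
\end{equation}
Let $H(z)=\int_0^zy(1-y)h'(y)dy$. Integration by parts gives
\begin{multline}\label{parts}
H(1)\int_0^1h^2dz-\int_0^1h^2dH\\
=\int_0^1h\cdot2h'\,\big(H(z)-zH(1)\big)dz .
\end{multline}
By concavity, $h'(z)=\nu([z,1])$ almost everywhere for some positive measure $\nu$ on $(0,1]$. With $\chi(z)=z^2/2-z^3/3$ we then have $H(z)=\int\chi(\min(z,a))\nu(da)$. Consequently,
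\[
2h'\,(H(z)-zH(1))=\iint T_{a,b}(z)\,\nu(da)\nu(db),
\]
where $T_{a,b}=T_{b,a}$ and, for $a\le b$,
\[
T_{a,b}(z)=\begin{cases}
2\chi(z)-z(\chi(a)+\chi(b)),&z\le a,\\
(1-z)\chi(a),&a<z\le b,\\
0,&z>b.
\end{cases}
\]
The function $2\chi(z)/z$ increases on $[0,1/2]$. On $[1/2,1]$ it is at least $1/3\ge\chi(a)+\chi(b)$. So there is $z_0$ such that $T_{a,b}\le0$ to its left and $T_{a,b}\ge0$ to its right. Direct integration shows that $\int_0^1T_{a,b}$ equals
\[
\frac{a^2}{6}\big[(b-a)^2+(b-a)(1-b^2)+2b(1-b)^2\big]\ge0 .
\]
Therefore $\int hT_{a,b}\ge h(z_0)\int T_{a,b}\ge0$, and \eqref{parts} is nonnegative. Together with $\int h\int h^2\le\int h^3$ this gives
\[
G(h^3)=\frac{3\int h^2dH}{\int h^3}\le\frac{3H(1)\int h^2}{\int h^3}\le3G(h).
\]

3) \emph{The range $u>1$.} Put
\[
w_u(y)=w\Big(\frac{uy}{1-y+uy}\Big).
\]
A change of variable gives $\Psi(u)=u^{\gamma-1}\int_0^1w_u^3$. Also $u\,\partial_uw_u=y(1-y)w_u'$, and this is bounded because $zw'(z)\le w(1)$. Hence
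\begin{align}
u\Psi'(u)&=\big(\gamma-1+G(w_u^3)\big)\Psi(u)\label{d1}\\
&=(\gamma-1)\Psi(u)+3\int_0^1z(1-z)w^2w'q_u\,dz.\label{d2}
\end{align}

For $u\ge1$ the function $w_u$ is concave. The denominator of $G(w_u)$ is nondecreasing in $u$. Its numerator equals $\int(2y-1)w_u$, whose derivative in $\ln u$ is
\[
\int_0^1(2y-1)y(1-y)w_u'(y)dy\le0,
\]
because $w_u'$ is nonincreasing. So $G(w_u)\le G(w)$. By \eqref{gini} and \eqref{d1},
\begin{equation}\label{growth}
u\Psi'(u)\le\eta\Psi(u)\quad(u\ge1),\qquad\eta=\gamma-1+3G(w).
\end{equation}

Now integrate \eqref{d2} against $\mu$. By step 1 and the identity $w^2Q_\mu=1$, we get
\[
\mu(\{1\})\Psi'(1)=\eta S .
\]
If $\eta>0$, then \eqref{growth} gives $\Psi'(1)\le\eta S$, so $\mu=\delta_1$. But then $w=1$ and $\eta=\gamma-1<0$, a contradiction. Thus $\eta\le0$, the function $\Psi$ is nonincreasing on $[1,\infty)$, and \eqref{Psi} follows.

4) \emph{The support.} We have
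\[
w(0)^3u^{\gamma-1}\le\Psi(u)\le w(1)^3u^{\gamma-1}.
\]
The upper bound shows that the positive analytic function $\Psi$ is not constant. So the support of $\mu$ has no accumulation point in $(0,1]$. The lower bound and \eqref{Psi} force $w(0)=0$, which is impossible for a finite support.

5) \emph{The bounds.} We have $I(\delta_t)=t^{-\gamma/2}(1+t)/2$. The choice $t=\gamma/(2-\gamma)$ gives the left inequality in \eqref{bounds}, which is strict by step 4.

With a bounded nondecreasing $h\ge0$ on $[0,1]$ associate the function $s_h=v/(1-v)$, where $v(x)$ is the length of $\{z:h(z)>x\}$. It is nonincreasing and takes values in $[0,\infty]$. Reading the left side as $1/u$ when $s_h=\infty$, we have
\[
\frac{s_h(x)}{1+us_h(x)}=\int_{\{h>x\}}\frac{dz}{(u+(1-u)z)^2}.
\]
Fubini's theorem then gives
\begin{equation}\label{cake}
\begin{split}
\int_0^\infty\frac{s_h\,dx}{1+s_h}&=\int_0^1h\,dz,\\
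3\int_0^\infty\frac{x^2s_h\,dx}{1+us_h}&=\int_0^1\frac{h^3\,dz}{(u+(1-u)z)^2}.
\end{split}
\end{equation}

Take $\beta=(2+\gamma)/(2-2\gamma)$ and $h=z^{1/\beta}$, so that $s_h=(x^{-\beta}-1)_+$. Put
\[
\ell(x)=\big(1-(x/\kappa)^{\beta-1}\big)_+,\qquad\kappa^{2\beta+1}=u\,\frac{\beta(\beta+2)}{\beta^2-1}.
\]
The inequality $s_h/(1+us_h)\le\ell^2/u+(1-\ell)^2s_h$ is strict unless $1-\ell=1/(1+us_h)$. In particular it is strict for small $x$. By \eqref{cake},
\begin{align*}
u^{-\gamma}\int h^3q_u&<\frac{2(\beta-1)^2\kappa^3}{u(\beta+2)(2\beta+1)}+\frac{3\beta\kappa^{2-2\beta}}{(\beta+1)(2\beta+1)}\\
&=u^{-\gamma}\,\frac{\beta-1}{\beta+2}\Big(\frac{\beta(\beta+2)}{\beta^2-1}\Big)^{1-\gamma}.
\end{align*}
H\"older's inequality gives $(\int h)^3\le S^2\int h^3Q_\mu$, and $\int h=\beta/(\beta+1)$. Hence
\[
C(\gamma)<\Big(\frac{\beta-1}{\beta+2}\Big)^\gamma\Big(\frac{\beta+1}{\beta}\Big)^{2+\gamma},
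\]
which is the right inequality in \eqref{bounds}. $\Box$

{\bf Two auxiliary lemmas.}

On $[0,1]$ let $\phi_j=\sqrt2\sin\pi jx$ and $e_j=\sqrt2\cos\pi jx$. Let $\cD\subset\cP_0$ consist of the densities $f\le3$ that vanish for $x>1$ and, on $[0,1]$, are squares of finite linear combinations of the $\phi_j$. For $f\in\cD$ put
\[
d_j=\int_0^1f'\phi_j\,dx=-\pi j\,\E e_j(X_1),\qquad j\ge1 .
\]
Divide the indices $j>4$ into blocks $J_l=(l^2,(l+1)^2]$, $l\ge2$, and define
\begin{gather*}
\cE_l=\sum_{j\in J_l}d_j^2,\qquad V_l=\sum_{j\in J_l}(\pi j)^2,\\
L_m(f)=\sum_{l\ge2}\frac{\cE_lV_l}{V_l+m\cE_l}.
\end{gather*}

{\bf Lemma 3.} (block estimate) {\it There is an absolute constant $c$ with the following property. For $m\ge8$ and $K\ge4$, some estimate $\hat g$ based on $m$ observations satisfies, for all $f\in\cD$,}
\begin{multline*}
\E\|\hat g-f'\|^2\le\Big(1+\frac c{\ln m}\Big)L_m(f)\\
+\sum_{j>K}d_j^2+\frac{cK^{5/2}\ln m}{m}.
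\end{multline*}

{\bf Proof of Lemma 3.}

Estimate $d_1,\dots,d_4$ by sample means, at a cost $O(1/m)$. Split the sample into parts of sizes $m_1=m-m_2$ and $m_2=\lceil m/\ln m\rceil$. For a block with $l^2<K$, let $Y$ and $Y'$ be the vectors of means of $-\pi je_j(X_i)$, $j\in J_l$, over the two parts. Estimate $d=(d_j)_{j\in J_l}$ by $\Pi Y'$, where $\Pi$ is the orthogonal projection onto the span of $Y$. There are at most $\sqrt K$ such blocks. They cover $4<j\le K$ and involve only $j\le3K$. Estimate all other coefficients by zero.

The squared error in a block is $|d-\Pi d|^2+|\Pi(Y'-d)|^2$. Since $f\le3$ and $\Pi$ has rank at most one, the second term has mean at most $3(3\pi K)^2/m_2$. The first has mean at most
\[
\min_a\E|aY-d|^2=\frac{\cE_lV}{V+m_1\cE_l},
\]
where
\[
V=m_1\E|Y-d|^2\le V_l+\sum_{j\in J_l}(\pi j)^2|\E\cos2\pi jX_1| .
\]
The fraction is nondecreasing in $V$, with derivative at most $1/m_1$. Bessel's inequality gives
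\[
\sum_{j\le3K}|\E\cos2\pi jX_1|=O(\sqrt K).
\]
Summing over the blocks and using $L_{m_1}\le(m/m_1)L_m$ completes the proof. $\Box$

{\bf Lemma 4.} (hard subclasses) {\it Fix $\eps\in(0,1)$ and a continuous function $s\ge0$, $s\not\equiv0$, with compact support in $(0,\infty)$. Put
\[
D_r(u)=\int_0^\infty\frac{(\pi x)^{2r}s(x)}{1+us(x)}dx,\qquad r=0,1 .
\]
Let $k=k_n\to\infty$ and $k=o(\sqrt n)$. There are a constant $c$ and, for large $n$, classes $\cG_n\subset\cD$ with the following properties.

(i) Every $f\in\cG_n$ has $d_j=0$ for $j>ck$, and $\sum_{j>4}d_j^2\le ck^3/n$. Uniformly in $f\in\cG_n$ and $m\ge1$,
\[
L_m(f)\le\frac{k^3}{n}\big(D_1(m/n)+o(1)\big).
\]

(ii) There is a prior on $\cG_n$ such that, if $m/n\to u\in(0,\infty)$, the Bayes risk for $f^{(r)}$ from $m$ observations is eventually at least $(1-\eps)k^{2r+1}D_r(u)/n$, for $r=0,1$.}

{\bf Proof of Lemma 4.}

1) Let $\xi_j$ be independent with a common even, compactly supported $C^1$ density of variance one and Fisher information $\iota\le1+\eps$. A smoothly truncated and rescaled normal density will do. Put
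\begin{gather*}
\theta_j=\xi_j\sqrt{s(j/k)/n},\qquad h=\sum_j\theta_j\phi_j,\\
\rho=\sqrt{1-|\theta|^2/4},\qquad\psi=\rho\phi_1+h/2,\qquad f_\theta=\psi^2 .
\end{gather*}
Only indices $j\asymp k$ occur in $h$. Uniformly in $\theta$,
\begin{gather*}
|\theta|^2=O(k/n),\qquad\|h'\|^2=O(k^3/n),\\
\sup|h|=O(k/\sqrt n)=o(1).
\end{gather*}
So $f_\theta\in\cD$ for large $n$. It is the cosine polynomial
\[
f_\theta=\rho^2\phi_1^2+\rho\phi_1h+h^2/4,
\]
of degree $O(k)$. We have $\phi_1^2=1-\cos2\pi x$ and $\phi_1\phi_j=(e_{j-1}-e_{j+1})/\sqrt2$ for $j\ge2$. Thus, for $j>4$,
\[
d_j=-\pi j\rho\,\frac{\theta_{j+1}-\theta_{j-1}}{\sqrt2}+\zeta_j,
\]
where $\sum\zeta_j^2\le\|hh'/2\|^2=o(k^3/n)$. This proves the first two assertions of (i) for all $\theta$.

It also shows that $\sum_l|\cE_l-\tilde\cE_l|=o(k^3/n)$, where
\[
\tilde\cE_l=\frac12\sum_{j\in J_l}(\pi j)^2(\theta_{j+1}-\theta_{j-1})^2 .
\]
Only $O(\sqrt k)$ blocks are involved. Each $\tilde\cE_l$ is a sum of $O(\sqrt k)$ terms of size $O(k^2/n)$, and terms more than two places apart are independent. So its standard deviation is $O(k^{9/4}/n)$. By uniform continuity of $s$, its mean is $V_l(s(l^2/k)+o(1))/n$. Consequently
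\[
Z(\theta)=\frac n{k^3}\sum_l\big|\cE_l-V_l\,s(l^2/k)/n\big|
\]
has mean tending to zero. Choose $\eta_n\to0$ with $\mathsf P(Z\le\eta_n)\to1$, and let
\[
\cG_n=\{f_\theta:Z(\theta)\le\eta_n\}.
\]
The map $x\mapsto x/(1+ux)$ is $1$-Lipschitz on $[0,\infty)$ for every $u\ge0$. On $\cG_n$ we therefore have
\[
L_m(f)\le\frac1n\sum_l\frac{V_l\,s(l^2/k)}{1+(m/n)s(l^2/k)}+\frac{\eta_nk^3}{n}.
\]
For the same reason the Riemann sum on the right equals $k^3(D_1(m/n)+o(1))$ uniformly in $m$. This proves (i).

2) Let $F_\theta=f_\theta^{(r)}$. All $F_\theta$ lie in a ball of squared radius $O(k^{2r+1}/n)$ around $(\phi_1^2)^{(r)}$. Projection onto this ball does not increase the loss, so we may assume that the estimate $\hat F$ lies in it. Conditioning the prior on $\{Z\le\eta_n\}$ then changes the mean loss by $o(k^{2r+1}/n)$. It suffices to treat the unconditioned prior.

Consider the indices $j$ with $s(j/k)>0$. The joint density of these $\theta_j$ and the $m$ observations is nonnegative, and it is $C^1$ with compact support in $\theta$. Let $U_j$ be its logarithmic derivative in $\theta_j$. We have
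\[
\partial_j\psi=\frac{\phi_j}2-\frac{\theta_j}{4\rho}\phi_1 .
\]
Since $\psi\ne0$ almost everywhere on $[0,1]$, the Fisher information of one observation is
\[
4\int\partial_i\psi\,\partial_j\psi=\delta_{ij}+\frac{\theta_i\theta_j}{4\rho^2}.
\]
The prior is invariant under a change of sign of any coordinate. Hence the $U_j$ are orthogonal, and uniformly in $j$,
\[
\E U_j^2=\frac{\iota n}{s(j/k)}+m(1+o(1)).
\]
Integration by parts in $\theta_j$ and the same symmetry give
\begin{align*}
\E[(\hat F-F_\theta)U_j]&=\E\,\partial_jF_\theta\\
&=\E\Big[\rho-\frac{\theta_j^2}{4\rho}\Big](\phi_1\phi_j)^{(r)} .
\end{align*}
The scalar factor tends to one uniformly. Also $\|\phi_1\phi_j\|^2=1$ and $\|(\phi_1\phi_j)'\|^2=\pi^2(j^2+1)$. By Bessel's inequality,
\begin{align*}
\E\|\hat F-F_\theta\|^2&\ge\sum_j\frac{\|\E\,\partial_jF_\theta\|^2}{\E U_j^2}\\
&\ge\frac{1+o(1)}{1+\eps}\,\frac{k^{2r+1}}{n}D_r(u).
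\end{align*}
Since $1/(1+\eps)>1-\eps$, this proves (ii). $\Box$

Below we use that each $s_h$ in \eqref{cake}, being monotone, is almost everywhere an increasing limit of continuous functions with compact support in $(0,\infty)$.

{\bf Proof of Theorem 1.}

(a) Apply Lemma 1 with the single weight $\lambda_m=k^{-2}$, for which $I=k(n+m)/(2n)$. Taking the infimum over $\hat g_m$ gives
\[
R_0(n)\le2ak+\frac{R_1(m)}{k^2},\qquad a=\frac{n+m}{6\pi n^2}.
\]
The infimum over $k>0$ is $3(a^2R_1(m))^{1/3}$, which proves \eqref{main}.

(b) Take $h(z)=t+(1-t)z$. For $u=t$ both right sides in \eqref{cake} equal $(1+t)/2$. We can therefore choose $s\le s_h$ as in Lemma 4 with
\[
D_0(1)\ge(1-\eps)\frac{1+t}2,\qquad D_1(t)\le\frac{\pi^2}3\,\frac{1+t}2 .
\]
Let $k=n^{1/4}$ and $\cF_n=\cG_n$. Lemma 3 with $K=ck$ and Lemma 4 give
\begin{equation}\label{sharp}
\begin{split}
R_1(m)&\le(1+o(1))\frac{\pi^2k^3}{3n}\,\frac{1+t}2,\\
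R_0(n)&\ge(1-\eps)^2\,\frac kn\,\frac{1+t}2 .
\end{split}
\end{equation}
The ratio of the two sides of \eqref{main} is at most $(1-\eps)^{-6}+o(1)$, and $\eps$ is arbitrary.

(c) On $\cP$ the term \eqref{extra} at most doubles $a$. This gives the factor $1/4$.

For the example, take the class $\cG$ and the number $k$ from (b), with $t=1$ and sample size $\lceil5n/6\rceil$. Let $b(x)=k(1+\cos\pi kx)$ on $[0,1/k]$, and $b=0$ elsewhere. This is one half of the extremal function in Nash's inequality \citep{CL}. It is a density with
\[
\|b\|^2=3k/2,\qquad\|b'\|^2=\pi^2k^3/2 .
\]
Consider the class of all densities
\[
\vartheta b(x)+(1-\vartheta)g(x-1),\qquad g\in\cG,\quad|\vartheta-\tfrac16|\le n^{-1/4}.
\]
Let $N$ be the number of observations greater than one. By Hoeffding's inequality, $|N-5n/6|\le2n^{3/4}$ except with probability at most $2e^{-2\sqrt n}$.

Estimate $\vartheta$ by $\hat\vartheta=1-N/n$, which has variance $(5/36+o(1))/n$. Estimate $g'$ as in (b), from the first $\lfloor5n/6-2n^{3/4}\rfloor$ of those $N$ observations shifted by $-1$. On the exceptional event put $\hat g=0$. Since $\|g'\|=O(1)$, the estimate $\hat\vartheta b'+(1-\hat\vartheta)\hat g(\cdot-1)$ shows that
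\begin{align*}
R_1(n)&\le(1+o(1))\Big[\frac5{36n}\,\frac{\pi^2k^3}2+\frac56\,\frac{\pi^2k^3}{3n}\Big]\\
&=(1+o(1))\frac{25}{24}\,\frac{\pi^2k^3}{3n}.
\end{align*}

For the lower bound give $g$ the prior of Lemma 4. Independently, give $\vartheta$ a smooth prior on its interval with Fisher information $O(\sqrt n)$. By the van Trees inequality for the binomial model, the Bayes risk on $[0,1]$ is at least $(5/36+o(1))\|b\|^2/n$. On $[1,2]$, condition on $\vartheta$ and $N$. Then use Lemma 4(ii) and the fact that the Bayes risk is nonincreasing in the sample size. Adding the two contributions gives
\begin{align*}
R_0(n)&\ge\big((1-\eps)^2+o(1)\big)\Big[\frac5{36n}\,\frac{3k}2+\frac56\,\frac kn\Big]\\
&=\big((1-\eps)^2+o(1)\big)\frac{25}{24}\,\frac kn .
\end{align*}
Thus the upper limit of $R_1(n)/(n^2R_0(n)^3)$ is at most $(1-\eps)^{-6}(24/25)^2\pi^2/3$. $\Box$

{\bf Proof of Theorem 2.}

(a) We may assume that the left side of \eqref{power} is finite. Let $B'$ be any larger number, and let $\mu=\sum\mu_i\delta_{u_i}$ be a finitely supported probability measure on $(0,1]$. In Lemma 1 give the weight $k^{-2}\mu_iu_i^\gamma$ to the index $m_i=\lceil u_in\rceil$. For large $n$ we can choose $\hat g_{m_i}$ with maximal risk at most $B'(u_in)^{-\gamma}$. Then $I=k(I(\mu)+o(1))$, and for $\cF\subset\cP_0$,
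\[
R_0(n)\le\frac{2k(I(\mu)+o(1))}{3\pi n}+\frac{B'n^{-\gamma}}{k^2}.
\]
The best $k$ has order $n^{(1-\gamma)/3}$. For a class bounded in $L^2$ the term \eqref{extra} is then $O(\sqrt k/n)=o(k/n)$, so the same bound holds. Hence
\[
\big(n^\alpha R_0(n)\big)^3\le3\pi^{-2}I(\mu)^2B'+o(1).
\]
Let $I(\mu)$ approach $S$, as step 1 of the proof of Lemma 2 allows, and let $B'$ decrease to the left side of \eqref{power}.

(b) Put $K_m=4m^{3(1-\gamma)/8}$. Let $\cF^*$ consist of all $f\in\cD$ such that, for every $m\ge1$,
\begin{equation}\label{class}
L_m(f)\le Bm^{-\gamma},\qquad\sum_{j>K_m}d_j^2\le\frac{m^{-\gamma}}{\ln(2m)}.
\end{equation}
Since $K_m^{5/2}\ln m=o(m^{1-\gamma})$, Lemma 3 gives $\limsup n^\gamma R_1(n)\le B$. By (a), $\limsup n^\alpha R_0(n)\le A$. It remains to prove the matching lower bounds.

Take $\mu$ and $w$ from Lemma 2, and let $u_0$ be an atom of $\mu$. Fix $\eps\in(0,1)$. By \eqref{Psi} and \eqref{cake}, there is a function $s\le s_w$ as in Lemma 4 such that
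\begin{gather*}
D_0(1)\ge(1-\eps)S,\qquad D_1(u_0)\ge(1-\eps)\frac{\pi^2}3Su_0^{-\gamma},\\
D_1(u)\le\frac{\pi^2}3Su^{-\gamma}\qquad\text{for all }u>0 .
\end{gather*}
Apply Lemma 4 with
\[
k^3=\frac{3(1-\eps)B}{\pi^2S}\,n^{1-\gamma}.
\]
We check that $\cG_n\subset\cF^*$ for large $n$.

Let $f\in\cG_n$. Since $d_j=0$ for $j>ck$, we have $L_m(f)\le c'n^{1-\gamma}/m$ for some constant $c'$. Choose $U$ with $c'U^{\gamma-1}\le B$. Then the first condition in \eqref{class} holds for $m>Un$. For $m\le Un$ and large $n$, Lemma 4(i) gives
\[
L_m(f)\le(1-\eps)Bm^{-\gamma}+o(n^{-\gamma})\le Bm^{-\gamma}.
\]
The sum in the second condition vanishes if $K_m\ge ck$. Otherwise $m=O(n^{8/9})$, while the sum is $O(n^{-\gamma})$. So the second condition also holds for all $m$ when $n$ is large.

Lemma 4(ii) now gives, for large $n$,
\[
R_0(n,\cF^*)\ge(1-\eps)^2\frac{Sk}n=(1-\eps)^{7/3}An^{-\alpha}.
\]
For large $m$ take $n=\lceil m/u_0\rceil$. The same lemma gives
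\[
R_1(m,\cF^*)\ge(1-\eps)^3B(u_0n)^{-\gamma}\sim(1-\eps)^3Bm^{-\gamma}.
\]
The class $\cF^*$ does not depend on $\eps$, so we may let $\eps\to0$. $\Box$

{\bf Proof of Corollary.}

Necessity follows from Theorem 1(c). Conversely, let $\gamma\le3\alpha-2$, and let $\cF_1$ be the class of Theorem 2(b) for the exponent $3\alpha-2$. For $j\ge2$ let $\cF_j$ consist of the densities
\[
(1-\cos2\pi x)(1+\vartheta\cos2\pi jx),\qquad x\in[j,j+1],
\]
with $|\vartheta|\le j^{-1/(1-\gamma)}$.

Uniformly in $j$, the minimax squared error for $\vartheta$ has order
\[
\tau_j=\min\{n^{-1},j^{-2/(1-\gamma)}\}.
\]
For the upper bound use either zero or the sample mean of $2\cos2\pi jX_i$. For the lower bound test $\vartheta=0$ against $\vartheta=\sqrt{\tau_j}$; the $\chi^2$ divergence per observation is at most $1/(2n)$. Thus $R_0(n,\cF_j)\asymp\tau_j$ and $R_1(n,\cF_j)\asymp j^2\tau_j$. Moreover, $\sup_j\tau_j\le n^{-1}$ and $\sup_jj^2\tau_j\asymp n^{-\gamma}$.

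Put $\cF=\bigcup_{j\ge1}\cF_j$. One observation identifies $j$ almost surely, so $R_r(n,\cF)=\sup_jR_r(n,\cF_j)$. This has order $n^{-\alpha}$ for $r=0$ and $n^{-\gamma}$ for $r=1$. $\Box$

\end{document}
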